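# The empirical G-Wishart posterior can delete the strongest edge of a sparse decomposable graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Martin (2019) proposed a G-Wishart prior whose mode is the maximum likelihood estimator. They proved a concentration rate for the posterior and left open whether it selects the true graph. We determine, up to constants and in the worst case, how strong the edges must be for it to do so. We work under their assumptions: a sparse decomposable true graph, bounded eigenvalues, and dimension $p\asymp n^\kappa$ with $\kappa<1$. The shape parameter is fixed, the edge penalty is sufficiently large, and the posterior ranges over all graphs. Selection is consistent if every nonzero off-diagonal entry of the precision matrix satisfies $n\omega_{ij}^2\ge L(m_{ij}+\log p)$, where $m_{ij}$ counts the common neighbors of $i$ and $j$ and $L$ is a large constant. An example shows that a small constant does not suffice. When $\kappa>1/2$, the posterior can discard an edge that is polynomially stronger than all the others while keeping almost all of the others. In the same example, the Laplace approximation used to compute the posterior selects the true graph, so the total variation distance between the two tends to one.

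## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries $\omega_{ij}$ of its precision matrix. A basic question about any method of structure learning is how large these entries must be before it finds them. When the dimension $p$ is small relative to the sample size $n$ and the eigenvalues are bounded, there is a simple benchmark. Thresholding the sample partial correlations recovers the graph once $n\omega_{ij}^2$ exceeds a large multiple of $\log p$ on every edge (see Anderson, 2003, Chapter 4, for their distribution).

Liu and Martin (2019) place a G-Wishart prior on each graph, decomposable or not, with its mode at the maximum likelihood estimator. They show that the posterior concentrates at the Frobenius rate $\{(p+|G^\star|)\log p/n\}^{1/2}$, where $G^\star$ is the true graph. They argue informally that it should also concentrate on $G^\star$. For computation, they replace two normalizing constants by Laplace approximations, and they expect part of the error to cancel in the ratio.

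Selection consistency has been proved for related procedures that search only among decomposable graphs. Foygel and Drton (2010) treat the extended BIC when $n\omega_{ij}^2\gg(p+|G^\star|)\log p$. Niu et al. (2021) treat the $g$-prior of Carvalho and Scott (2009) when $p=O(n^\kappa)$ with $\kappa<1/3$. Lee and Cao (2021) allow $p\gg n$, and require squared partial correlations of order at least $R^3\log(n\vee p)/n$, where $R$ caps the number of edges. These are all sufficient conditions. Normalizing constants of non-decomposable graphs have been studied by Uhler et al. (2018), who treat complete bipartite graphs among others, by Mohammadi et al. (2023), who consider the effect of one edge under an identity scale matrix, and by Wong et al. (2024), who work from a decomposable supergraph.

We show that non-decomposable competitors raise the signal strength that the empirical G-Wishart posterior needs. Under the assumptions of Liu and Martin, with fixed shape and a large enough edge penalty, the worst-case threshold is
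$$
n\omega_{ij}^2\asymp m_{ij}+\log p,
$$
where $m_{ij}$ is the number of common neighbors of $i$ and $j$. The first term, which can be as large as $p-2$, is created by the prior. Each common neighbor can push the prior mean of $\omega_{ij}$ away from the prior mode. These pushes accumulate, much as the biases do in the example of Neyman and Scott (1948). The prior density of $\omega_{ij}$ at zero becomes exponentially small, and the Bayes factor then rewards deleting the edge.

Section 2 describes the model. Section 3 gives the lower bound (Theorem 1), the matching upper bound (Theorem 2), and an example in which the strongest edge is deleted (Theorem 3). Section 4 shows that, in this example, the exact posterior and its Laplace approximation are asymptotically singular (Theorem 4). Section 5 lists what remains open, and the proofs are in the Appendix.

## 2 Model specification

### 2.1 Likelihood

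We identify a graph $G$ on $\{1,\dots,p\}$ with its edge set. Let $\mathcal P_G$ be the cone of positive definite matrices whose off-diagonal entries vanish outside $G$. The data are $n>p$ independent draws from $\mathsf N_p(0,\Omega^{\star-1})$, with sample covariance matrix $S=n^{-1}X^\top X$. Put
$$
h(K)=\log|K|-\operatorname{tr}(SK),
$$
with $h(K)=-\infty$ if $K$ is not positive definite. The likelihood is proportional to $e^{nh(K)/2}$. Its maximizer over $\mathcal P_G$ is denoted by $\widehat\Omega_G$, and $\widehat\Omega_G^{-1}$ agrees with $S$ on the diagonal and on $G$.

### 2.2 Prior

The prior on graphs is $\pi(G)\propto p^{-a|G|}$, with $a\ge0$. The G-Wishart law $\mathsf W_G(\delta,\Psi)$ has density proportional to $|K|^{(\delta-2)/2}e^{-\operatorname{tr}(\Psi K)/2}$ on $\mathcal P_G$. For a shape $\delta>2$, write $b=\delta-2$. The empirical prior given $G$ is $\mathsf W_G(\delta,b\widehat\Omega_G^{-1})$. Only the entries of the scale matrix on the diagonal and on $G$ matter, so this law equals $\mathsf W_G(\delta,bS)$. Its density is $e^{bh(K)/2}/Z_G(b)$, where
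$$
Z_G(t)=\int_{\mathcal P_G}e^{th(K)/2}\,dK .
$$

### 2.3 Posterior

The likelihood is raised to a fixed power $\alpha\in(0,1]$. With $N=b+\alpha n$, the posterior on graphs is
$$
\pi^n(G)\propto p^{-a|G|}M(G),\qquad M(G)=Z_G(N)/Z_G(b). \tag{1}
$$
Liu and Martin compute with the Laplace approximation
$$
\tilde\pi^n(G)\propto p^{-a|G|}\widetilde M(G),\qquad \widetilde M(G)=(b/N)^{(p+|G|)/2}e^{\alpha nh(\widehat\Omega_G)/2}. \tag{2}
$$
Both distributions are supported on all graphs.

## 3 Posterior selection properties

### 3.1 Setup and assumptions

The dimension and the true matrix $\Omega^\star=(\omega^\star_{ij})$, whose graph is $G^\star$, may vary with $n$. We use the three assumptions of Liu and Martin.

**Assumption 1.** $p\asymp n^\kappa$ for some $\kappa\in(0,1)$, and $d:=p+|G^\star|=o(n/\log p)$.

**Assumption 2.** $G^\star$ is decomposable.

**Assumption 3.** The eigenvalues of $\Omega^\star$ lie in $[\lambda_0,\lambda_0^{-1}]$ for a fixed $\lambda_0\in(0,1)$.

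For an edge $e=\{i,j\}\in G^\star$, let $m_e$ be the number of common neighbors of $i$ and $j$ in $G^\star$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\kappa$, $\lambda_0$ and, when it is fixed, $\delta$. They never depend on $a$.

### 3.2 A lower bound

Take $1\le m\le p-2$ and $0<|\omega|\le1/25$. Let $\Omega(m,\omega)$ have unit diagonal and
$$
\omega_{12}=\omega,\qquad \omega_{1v}=-\omega_{2v}=\frac1{2\sqrt m}\quad(3\le v\le m+2),
$$
with all other entries zero. Its graph consists of $m$ triangles sharing the edge $e_0=\{1,2\}$, together with isolated vertices. It is decomposable and has $2m+1$ edges. We have $m_{e_0}=m$, and $m_e=1$ for every other edge.

The block joining $\{1,2\}$ to the other vertices has operator norm $2^{-1/2}$, so all eigenvalues lie in $[1/4,2]$. Hence Assumptions 1–3 hold, with $\lambda_0=1/4$, whenever $p\asymp n^\kappa$ with $\kappa\in(0,1)$.

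**Theorem 1.** *Let $p\asymp n^\kappa$ with $\kappa\in(0,1)$, and let $\Omega^\star=\Omega(m,\omega)$, where $m$ and $\omega$ may depend on $n$. Allow any shape sequence with $2<\delta=o(n)$. There are $c,C>0$, depending only on $\alpha$ and $\kappa$, such that, with probability tending to one, for every $a\ge0$,*
$$
\log\frac{\pi^n(G^\star-e_0)}{\pi^n(G^\star)}\ \ge\ c\,\frac{m^2}{m+\delta}+(a-C)\log p-Cn\omega^2 .
$$

*Proof.* See Appendix A.2.

Suppose that $\delta$ is fixed and $n\omega^2\le\epsilon(m+\log p)$ for a small enough constant $\epsilon$. Then $\pi^n(G^\star)\to0$ in probability for every $a\ge C+1$. If $m/\log p\to\infty$, the same holds for every $a\ge0$.

Liu and Martin suggest letting $\delta$ grow. Theorem 1 shows that it would have to grow very quickly. If $m\gg\log p$ and $\delta=o(\min\{n,m^2/\log p\})$, then selection still fails for some $\omega$ with $n\omega^2/\log p\to\infty$.

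### 3.3 A matching upper bound

**Theorem 2.** *Fix $\delta>2$ and suppose that Assumptions 1–3 hold. There is a constant $a_0=a_0(\alpha,\delta,\kappa,\lambda_0)$ with the following property. For each fixed $a\ge a_0$ there is $L=L(a,\alpha,\delta,\kappa,\lambda_0)$ such that, if*
$$
n\,\omega_e^{\star2}\ge L(m_e+\log p)\quad\text{for all }e\in G^\star, \tag{3}
$$
*then $\pi^n(G^\star)\to1$ in probability.*

*Proof.* See Appendix A.3.

This answers the selection question of Liu and Martin for large $a$. No restriction is placed on the competing graphs, and none on the degrees of $G^\star$ beyond (3).

To see that (3) is sharp, take $\Omega(m,\omega)$ with $n\omega^2=\epsilon(m+\log p)$. The edges other than $e_0$ satisfy (3) with room to spare, because $n/m\gg\log p$, and $e_0$ satisfies it with $\epsilon$ in place of $L$. Yet selection fails for large $a$, by Theorem 1. This applies to every sequence $1\le m\le p-2$.

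### 3.4 Deleting the strongest edge

Theorem 1 compares only two graphs. The next result concerns the whole posterior.

**Theorem 3.** *Fix $\delta>2$, and let $p\asymp n^\kappa$ with $\kappa\in(0,1)$. Let*
$$
\Omega^\star=\Omega\big(p-2,\ \epsilon\sqrt{p/n}\big),
$$
*where $\epsilon>0$ is a sufficiently small constant. For each fixed $a\ge a_0$, both of the following tend to zero in probability:*

*(i) the posterior probability that $e_0\in G$;*

*(ii) the posterior probability that $G$ omits more than $Cp^2/n$ of the other $2(p-2)$ true edges, for a suitable constant $C$.*

*Proof.* See Appendix A.4.

The entry on $e_0$ exceeds every other off-diagonal entry in absolute value by a factor of order $n^{\kappa-1/2}$. So for $\kappa>1/2$, the posterior removes by far the strongest edge, and keeps all but a vanishing fraction of the weak ones. The median probability graph also omits $e_0$.

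The example also limits improvements of the concentration rate. The posterior sets a single entry of size $\epsilon\sqrt{p/n}$ to zero. That one error is within a factor $O(\sqrt{\log p})$ of the Frobenius rate that Liu and Martin prove for the entire matrix. Their rate therefore cannot be improved by more than this factor, even if the Frobenius norm is replaced by the largest entrywise error.

### 3.5 Technical remarks

First, Liu and Martin recommend the prior of Section 2.2 in practice, but their proofs restrict $\widehat\Omega_G$ to have eigenvalues in $[\xi_n^{-1},\xi_n]$, with $\xi_n\to\infty$. All our theorems hold for that version too; see the end of Appendix B.4.

Second, the lower bound extends to any scale matrix $gS$ with $g>0$, the form used by Carvalho and Scott (2009), Niu et al. (2021) and Lee and Cao (2021). By rescaling $K$, replacing $bS$ with $gS$ multiplies the odds in Theorem 1 by $b(g+\alpha n)/(gN)\ge b/N$. For fixed $\delta$ this only changes $C$. The effect is absent from those papers because $G^\star-e_0$ is not decomposable when $m\ge2$.

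## 4 Error in Laplace approximation

**Theorem 4.** *In the setting of Theorem 3, $\tilde\pi^n(G^\star)\to1$ and $\pi^n(G^\star)\to0$ in probability. Hence the total variation distance between $\pi^n$ and $\tilde\pi^n$ tends to one in probability.*

*Proof.* See Appendix A.4.

This holds for every $\kappa\in(0,1)$. If $\kappa<1/3$ and $\xi_n$ grows slowly, both $G^\star$ and $G^\star-e_0$ satisfy the condition of Theorem 3 of Liu and Martin. That theorem concerns only the numerator in (1), so there is no contradiction. Theorem 4 shows that, for fixed $\delta$, it cannot be extended to the posterior on graphs. In this example the approximation selects the right graph and the exact posterior does not.

## 5 Concluding remarks

Putting the prior mode at a good estimate does not put the prior mass there. For the empirical G-Wishart prior, the discrepancy can cost a constant in the log Bayes factor for each common neighbor of an edge. Theorems 1 and 2 identify this cost up to constants.

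The threshold is a worst-case statement, and we do not claim that every graph with a large $m_e$ suffers from it. The constant $a_0$ is not optimized and depends on $\lambda_0$. For growing $\delta=o(n)$ we have only the lower bound, and the case $\delta\asymp n$ is not covered. Our upper bound also makes essential use of the decomposability of $G^\star$.

## A Proofs of the theorems

### A.1 Preliminaries

Write $\rho=(\log p/n)^{1/2}$, $\Sigma^\star=\Omega^{\star-1}$ and $\widehat\Omega=\widehat\Omega_{G^\star}$. Let $\|\cdot\|_\infty$ denote the largest absolute entry. We use $\log n\asymp\log p$ and $N\asymp n$ throughout.

Number the vertices so that the earlier neighbors $\mathrm{pa}(v)$ of each vertex $v$ form a clique, and put $k_v=|\mathrm{pa}(v)|$. The numbering in Section 3.2 has this property. We use the standard regression parametrization of a decomposable model (Lauritzen, 1996; Roverato, 2000). Each $K\in\mathcal P_{G^\star}$ has a unique expression
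$$
K=\sum_v\tau_v(\mathbf e_v-\beta_v)(\mathbf e_v-\beta_v)^\top, \tag{4}
$$
where $\mathbf e_v$ is a coordinate vector, $\tau_v>0$, and $\beta_v$ is supported on $\mathrm{pa}(v)$. Moreover $|K|=\prod_v\tau_v$ and $dK=\prod_v\tau_v^{k_v}\,d\tau_v\,d\beta_v$.

Let $\hat\beta_v$ and $\hat\sigma_v^2$ be the least squares coefficient and mean squared residual in the regression of variable $v$ on $\mathrm{pa}(v)$. Then $\widehat\Omega=\sum_v\hat l_v\hat l_v^\top$, where $\hat l_v=(\mathbf e_v-\hat\beta_v)/\hat\sigma_v$.

For $e=\{i,j\}\in G^\star$, only the vertices in $V_e=\{v:i,j\in\mathrm{pa}(v)\cup\{v\}\}$ contribute to entry $e$ of (4). Each set $\mathrm{pa}(v)\cup\{v\}$ is a clique, so
$$
|V_e|\le m_e+1,\qquad k_v\le m_e+1\quad(v\in V_e). \tag{5}
$$

**Lemma 1.** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(a) The eigenvalues of $S$ lie in $[\lambda_0/2,2/\lambda_0]$, and $\|S-\Sigma^\star\|_\infty\le C\rho$.*

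*(b) $\|\widehat\Omega^{-1}-S\|_\infty\le C\rho$.*

*(c) $|\widehat\Omega_e-\omega_e^\star|\le C(\rho+m_e/n)$ for all $e\in G^\star$.*

*(d) $n\{h(\widehat\Omega_G)-h(\Omega^\star)\}\le C(p+|G|)\log p$ for all graphs $G$.*

In the rest of Appendix A we work on this event, with $n$ large.

Let $K\in\mathcal P_G$ with $|G\setminus G^\star|\le2d$, and put $r=\|K-\Omega^\star\|_F$. If $u_i$ are the eigenvalues of $\Sigma^{\star1/2}(K-\Omega^\star)\Sigma^{\star1/2}$, then
$$
\begin{aligned}
h(K)-h(\Omega^\star)&=\operatorname{tr}\{(\Sigma^\star-S)(K-\Omega^\star)\}-\sum_i\{u_i-\log(1+u_i)\}\\
&\le C\rho\sqrt d\,r-c\min(r,r^2).
\end{aligned}\tag{6}
$$
Here we used that $K-\Omega^\star$ has $O(d)$ nonzero entries, and that $u-\log(1+u)\ge u^2/(2+2|u|)$. Since $\rho\sqrt d\to0$, it follows that $\|\widehat\Omega-\Omega^\star\|_F\to0$. In particular $\sum_v\hat l_{vi}^2=\widehat\Omega_{ii}\le C$ for all $i$.

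Write $\mathsf P_t$ and $\mathsf E_t$ for probability and expectation under $K\sim\mathsf W_{G^\star}(t+2,tS)$, with the data held fixed. The prior is $t=b$ and the posterior is $t=N$.

**Lemma 2.** *For every $t>0$, under $\mathsf P_t$,*
$$
K=\sum_v(\sqrt{\gamma_v}\,\hat l_v+z_v)(\sqrt{\gamma_v}\,\hat l_v+z_v)^\top. \tag{7}
$$
*Here $t\gamma_v\sim\chi^2_{t+k_v+2}$, the vector $z_v$ is supported on $\mathrm{pa}(v)$ with law $\mathsf N(0,(tS_{\mathrm{pa}(v)})^{-1})$, and all these variables are independent. Moreover $\mathsf E_tK^{-1}=\widehat\Omega^{-1}$, and, with $C$ independent of $t$,*
$$
\{\mathsf E_t(K_e-\widehat\Omega_e)^2\}^{1/2}\le C\{t^{-1/2}+(m_e+1)/t\},\qquad e\in G^\star. \tag{8}
$$

For a graph $G$, let $A=G\setminus G^\star$ and $D=G^\star\setminus G$ be its added and deleted edges. For $x\in\mathbb R^A$ and $y\in\mathbb R^D$, consider the slice of symmetric matrices with $K_A=x$ and $K_D=y$. The entries on the diagonal and on $G\cap G^\star$ are free, and all other entries are zero. Let $\phi_t(x,y)$ be the integral of $e^{th/2}$ over this slice. Then
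$$
Z_G(t)=\int\phi_t(x,0)\,dx,\qquad Z_{G^\star}(t)=\int\phi_t(0,y)\,dy .
$$

**Lemma 3.** *With $\Lambda=2/\lambda_0$, we have $\phi_t(z')\ge e^{-\Lambda t\|z'-z\|_1}\phi_t(z)$ for all $z,z'\in\mathbb R^{A\cup D}$ and $t>0$.*

**Lemma 4.** *Fix $\delta>2$. There is $a_0$ such that, for each fixed $a\ge a_0$ and every family $\mathcal D$ of subsets of $G^\star$,*
$$
\sum_{G:\,G^\star\setminus G\in\mathcal D}\frac{\pi^n(G)}{\pi^n(G^\star)}\le o(1)+\{1+o(1)\}\sum_{D\in\mathcal D}\prod_{e\in D}w_e,
$$
*where*
$$
w_e=\exp\{(a+C)\log p+Cm_e-cn\omega_e^{\star2}\}.
$$
*The same holds for $\tilde\pi^n$, with $m_e^2/n$ in place of $m_e$.*

The four lemmas are proved in Appendix B.

### A.2 Proof of Theorem 1

Take $G=G^\star-e_0$. The density of $K_{12}$ under $\mathsf P_t$ is $f_t(y)=\phi_t(y)/Z_{G^\star}(t)$, which is continuous by Lemma 3. Equation (1) gives the Savage–Dickey formula (Dickey, 1971)
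$$
\frac{\pi^n(G^\star-e_0)}{\pi^n(G^\star)}=p^a\,\frac{f_N(0)}{f_b(0)}. \tag{9}
$$
Put $\mu=m^2/(m+b)$, so that $\mu\ge m^2/(m+\delta)$.

*The posterior density.* Condition on all the variables in (7) except $z_{21}$, the single nonzero coordinate of $z_2$. Then $K_{12}$ is normal with some mean $\bar K$ and variance $\gamma_2/(N\hat\sigma_2^2S_{11})$. By Jensen's inequality, (8) and Lemma 1(c),
$$
\mathsf E_N\bar K^2\le\mathsf E_NK_{12}^2\le C(\omega^2+\rho^2+m^2/n^2).
$$
With $\mathsf P_N$-probability at least $1/2$, we have both $\gamma_2\in[1/2,2]$ and $\bar K^2\le4\mathsf E_NK_{12}^2$. On that event the conditional variance is of order $1/n$. Averaging the conditional density at zero gives
$$
\log f_N(0)\ge-C(n\omega^2+\log p+m^2/n). \tag{10}
$$

*The prior density.* By Lemma 3,
$$
f_b(0)\le Cb\,\mathsf P_b(|K_{12}|\le1/b). \tag{11}
$$
We claim that
$$
-\log f_b(0)\ge c\mu-C(n\omega^2+\log p). \tag{12}
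$$
If $\mu\le n\omega^2+\log p$, this follows from $f_b(0)\le Cb\le Cn$.

Suppose instead that $\mu>n\omega^2+\log p$. Then $m\to\infty$, $\omega\to0$, and
$$
|\omega|+\rho\le2\sqrt{\mu/n}\le2m/\sqrt{bn}=o(m/b).
$$
Also $m/n=o(m/b)$, so Lemma 1(c) gives $\widehat\Omega_{12}=o(m/b)$.

Let $H=\{1,2\}$. A Schur complement calculation gives $\{(\Sigma_H^\star)^{-1}\}_{12}=\omega+1/4$, so $(S_H^{-1})_{12}\to1/4$. Each of the vertices $3,\dots,m+2$ has $\mathrm{pa}(v)=H$. Since $0\le\mathsf E_b\gamma_v-1\le4/b$ and $\sum_v|\hat l_{v1}\hat l_{v2}|\le C$, formula (7) yields
$$
\mathsf E_bK_{12}=\widehat\Omega_{12}+O(1/b)+\frac mb(S_H^{-1})_{12}=\Big\{\frac14+o(1)\Big\}\frac mb. \tag{13}
$$

Write $K_{12}-\mathsf E_bK_{12}=T_1+T_2+T_3$, where
$$
T_1=\sum_v(\gamma_v-\mathsf E_b\gamma_v)\hat l_{v1}\hat l_{v2},\qquad
T_2=\sum_v\sqrt{\gamma_v}(\hat l_{v1}z_{v2}+\hat l_{v2}z_{v1}),
$$
$$
T_3=\sum_{v=3}^{m+2}(z_{v1}z_{v2}-\mathsf E_bz_{v1}z_{v2}).
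$$
Let $|\lambda|\le cb$. We bound the three moment generating functions in turn.

- The chi-square moment generating function gives $\log\mathsf E_be^{\lambda T_1}\le C\lambda^2(b+4)/b^2$.
- Given the $\gamma_v$, the variable $T_2$ is centered normal with variance at most $Cb^{-1}\sum_v\gamma_v(\hat l_{v1}^2+\hat l_{v2}^2)$. Integrating over the $\gamma_v$ gives the same bound for $T_2$.
- The variable $T_3$ is a sum of $m$ independent centered products of normal variables, each normal variable having variance at most $C/b$. Hence $\log\mathsf E_be^{\lambda T_3}\le Cm\lambda^2/b^2$.

By Hölder's inequality and (13), for $0\le\lambda\le cb$,
$$
\mathsf P_b(K_{12}\le1/b)\le\exp\Big\{-\frac{\lambda m}{5b}+C\lambda^2\,\frac{m+b}{b^2}\Big\}.
$$
Taking $\lambda$ to be a small multiple of $bm/(m+b)$ bounds this by $e^{-c\mu}$. Together with (11), this proves (12).

Finally, $m^2/n=o(\mu)$ because $m+b=o(n)$. Substituting (10) and (12) in (9) proves the theorem. ∎

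### A.3 Proof of Theorem 2

With the constants of Lemma 4, take $L=(a+C+3)/c$. Then (3) gives $w_e\le p^{-3}$ for every $e\in G^\star$. Applying Lemma 4 to the family of all subsets of $G^\star$,
$$
1/\pi^n(G^\star)\le o(1)+\{1+o(1)\}(1+p^{-3})^{p^2}\to1 .
$$
This proves the theorem. ∎

### A.4 Proofs of Theorems 3 and 4

Here $m=p-2$ and $n\omega^2=\epsilon^2p$. For small $\epsilon$, Theorem 1 gives $\pi^n(G^\star)\le e^{-cp}$.

Every edge $e\ne e_0$ has $m_e=1$ and $n\omega_e^{\star2}\ge n/(4p)\gg\log p$. Therefore
$$
W:=\sum_{e\ne e_0}w_e\le e^{-cn/p},\qquad 1+w_{e_0}\le e^{Cp}.
$$
Apply Lemma 4 to the sets $D$ that do not contain $e_0$. The posterior probability of $e_0\in G$ is then at most $\{1+o(1)\}\pi^n(G^\star)$, which proves (i).

Next apply it to the sets $D$ containing at least $k\ge1$ edges other than $e_0$. The posterior probability of the corresponding graphs is at most
$$
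o(1)+2(1+w_{e_0})\sum_{j\ge k}W^j\le o(1)+4e^{Cp-ckn/p}.
$$
This tends to zero when $k$ exceeds a large multiple of $p^2/n$, which proves (ii).

For $\tilde\pi^n$, the weight of $e_0$ is at most
$$
\exp\{(a+C)\log p+Cp^2/n-c\epsilon^2p\},
$$
which tends to zero because $\log p+p^2/n=o(p)$. The other weights again have sum $o(1)$. Lemma 4, applied to all subsets, gives $\tilde\pi^n(G^\star)\to1$. ∎

## B Other proofs

We use one more property of (4). If $\Sigma=K^{-1}$, then
$$
\Sigma_{vu}=\beta_v^\top\Sigma_{\cdot u}\quad(u<v),\qquad \Sigma_{vv}=\tau_v^{-1}+\beta_v^\top\Sigma\beta_v. \tag{14}
$$
Thus the entries of $\Sigma$ with both indices less than $v$ depend only on the pairs $(\tau_u,\beta_u)$ with $u<v$.

### B.1 Proof of Lemma 1

(a) This follows from two standard bounds (Vershynin, 2018, Chapters 2 and 4). The operator norm of $S-\Sigma^\star$ is $O_P(\sqrt{p/n})$, and
$$
\mathsf E\exp\{\lambda(S_{ij}-\Sigma_{ij}^\star)\}\le\exp(C\lambda^2/n),\qquad|\lambda|\le cn. \tag{15}
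$$

(b) Put $\widehat\Sigma=\widehat\Omega^{-1}$. Its diagonal is that of $S$, so all its entries are integrable. Given the first $v-1$ columns of the data, $\hat\beta_v$ has mean equal to the true coefficient. Induction in (14) shows that $\widehat\Sigma$ is unbiased for the covariance matrix throughout the model $\mathcal P_{G^\star}$.

The matrix $\widehat\Sigma$ is a function of the statistic $T$ formed by the entries of $S$ on the diagonal and on $G^\star$. This statistic is complete and sufficient, since the model is a full exponential family. As $S$ is also unbiased, completeness gives
$$
\widehat\Sigma=\mathsf E(S\mid T).
$$
By Jensen's inequality, (15) holds with $\widehat\Sigma$ in place of $S$. A union bound gives $\|\widehat\Sigma-\Sigma^\star\|_\infty\le C\rho$, and (b) follows from (a).

(c) Write $\Omega^\star=\sum_vl_vl_v^\top$ as in (4), so that $\sum_vl_{vi}^2\le1/\lambda_0$. Normal regression theory gives $\hat l_v=g_v^{-1/2}(l_v+\zeta_v)$, where $ng_v\sim\chi^2_{n-k_v}$. Given the first $v-1$ columns, $\zeta_v$ is $\mathsf N(0,(nS_{\mathrm{pa}(v)})^{-1})$ on the coordinates $\mathrm{pa}(v)$, and zero elsewhere. Let $s_{vi}^2$ be the conditional variance of $\zeta_{vi}$. On the event in (a), $s_{vi}^2\le C/n$.

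We claim that, with probability tending to one, for all $e=\{i,j\}\in G^\star$ and both orderings of $i,j$,
$$
\max_{v\in V_e}|g_v^{-1}-1|\le C\Big(\rho+\frac{m_e}n\Big),\qquad
\sum_{v\in V_e}\zeta_{vi}^2\le C\,\frac{m_e+\log p}n,\qquad
\Big|\sum_{v\in V_e}l_{vj}\zeta_{vi}\Big|\le C\rho .
$$
The first bound follows from chi-square tails and (5). So does the second, because for fixed $i$ the variables $\zeta_{vi}/s_{vi}$ with $i\in\mathrm{pa}(v)$ are independent standard normals. For the third, the variable
$$
\exp\Big(\lambda\sum_{v\in V_e}l_{vj}\zeta_{vi}-\frac{\lambda^2}2\sum_{v\in V_e}l_{vj}^2s_{vi}^2\Big)
$$
has mean one. Take $\lambda=\pm\sqrt{n\log p}$, apply Markov's inequality at level $p^3$, and use a union bound.

Substituting the three bounds in $\widehat\Omega_{ij}=\sum_{v\in V_e}g_v^{-1}(l_{vi}+\zeta_{vi})(l_{vj}+\zeta_{vj})$ and using the Cauchy–Schwarz inequality gives (c).

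(d) Since $\operatorname{tr}(S\widehat\Omega_G)=p$, part (a) bounds the entries of $\widehat\Omega_G$ by $Cp$. Round its free entries to multiples of $n^{-3}$ and add $pn^{-3}I$. The resulting matrix $K'$ satisfies $0\preceq K'-\widehat\Omega_G\preceq2pn^{-3}I$, so $h(K')\ge h(\widehat\Omega_G)-C/n$. It belongs to a deterministic set of at most $(Cn^4)^{p+|G|}$ elements of $\mathcal P_G$.

For each element of this set, the likelihood ratio $\exp[n\{h(K')-h(\Omega^\star)\}/2]$ has mean one. It therefore exceeds $n^{8(p+|G|)}$ with probability at most $n^{-8(p+|G|)}$. There are at most $p^{2k}$ graphs with $k$ edges, and $\sum_kp^{2k}(Cn^{-4})^{p+k}\to0$. This proves (d). ∎

### B.2 Proof of Lemma 2

The distributional statement is a form of the Cholesky decomposition of Roverato (2000), and moment calculations of this kind appear in Rajaratnam et al. (2008). We include the argument.

In the coordinates (4), the density is proportional to
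$$
\prod_v\tau_v^{t/2+k_v}\exp\Big[-\frac{t\tau_v}2\big\{\hat\sigma_v^2+(\beta_v-\hat\beta_v)^\top S(\beta_v-\hat\beta_v)\big\}\Big].
$$
Setting $\gamma_v=\hat\sigma_v^2\tau_v$ and $z_v=\sqrt{\tau_v}(\hat\beta_v-\beta_v)$ gives (7).

We prove $\mathsf E_t\Sigma=\widehat\Sigma$ by induction in (14). The off-diagonal step follows from independence and $\mathsf E_t\beta_v=\hat\beta_v$. For the diagonal step, the inductive hypothesis gives $\mathsf E_t\Sigma_{\mathrm{pa}(v)}=S_{\mathrm{pa}(v)}$, because $\mathrm{pa}(v)$ is a clique. Since $\mathsf E_t\tau_v^{-1}=t\hat\sigma_v^2/(t+k_v)$,
$$
\mathsf E_t\Sigma_{vv}=(1+k_v/t)\,\mathsf E_t\tau_v^{-1}+\hat\beta_v^\top S\hat\beta_v=\hat\sigma_v^2+\hat\beta_v^\top S\hat\beta_v=\widehat\Sigma_{vv}.
$$

For (8), write $K_{ij}-\widehat\Omega_{ij}$ as
$$
\sum_{v\in V_e}(\gamma_v-1)\hat l_{vi}\hat l_{vj}
+\sum_{v\in V_e}\sqrt{\gamma_v}(\hat l_{vi}z_{vj}+\hat l_{vj}z_{vi})
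+\sum_{v\in V_e}z_{vi}z_{vj}.
$$
By (5) and the triangle inequality, the first sum has $L^2$ norm at most $C\{t^{-1/2}+(m_e+1)/t\}$, and the third at most $C(m_e+1)/t$. The second has independent centered terms, and its variance is at most $C(t+m_e+3)/t^2$. This proves (8). ∎

### B.3 Proof of Lemma 3

Let $s=z'-z$. For each pair $e=\{i,j\}\in A\cup D$, put $q_e=\mathbf e_i+\operatorname{sgn}(s_e)\mathbf e_j$. Translation by $\sum_e|s_e|q_eq_e^\top$ maps the slice at $z$ onto the slice at $z'$. The added matrix is positive semidefinite, so the translation preserves positive definiteness and does not decrease the determinant of a positive definite matrix. It increases $\operatorname{tr}(SK)$ by at most $2\Lambda\|s\|_1$. ∎

### B.4 Proof of Lemma 4

Let $B=\{K:\|K-\Omega^\star\|_F\le\lambda_0/2\}$. On this convex set, $h$ is strongly concave in the Frobenius norm, with a constant depending only on $\lambda_0$.

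*Step 1: removing distant parameters.* The map $K'\mapsto K=\widehat\Omega+(b/N)(K'-\widehat\Omega)$ sends $\mathcal P_{G^\star}$ into itself. By concavity, $Nh(K)\ge bh(K')+\alpha nh(\widehat\Omega)$. Hence $M(G^\star)\ge(b/N)^de^{\alpha nh(\widehat\Omega)/2}$, and
$$
\min\{M(G^\star),\widetilde M(G^\star)\}\ge p^{-Cd}e^{\alpha nh(\Omega^\star)/2}. \tag{16}
$$
On the other hand, $M(G)$ is the prior mean of $e^{\alpha nh/2}$. The contribution of any set of parameters is thus at most the supremum of this function over the set.

If $k=|A|>2d$, then $|G|-|G^\star|\ge k/2$ and $p+|G|\le2k$. By Lemma 1(d) and (16),
$$
\pi^n(G)/\pi^n(G^\star)\le p^{(C-a/2)k}.
$$
There are at most $p^{2k}2^d\le p^{3k}$ such graphs. Their total over $k>2d$ is $o(1)$ when $a_0$ is large.

There are at most $p^{Cd}$ graphs with $|A|\le2d$. By (6) and (16), the parameters outside $B$ in these graphs contribute at most $p^{(a+C)d}e^{-cn}=o(1)$ in total. The case $G=G^\star$ shows that $\mathsf P_N(B)\to1$.

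Let $\phi_N^B$ denote the slice integral restricted to $B$. It remains to bound, for $G\ne G^\star$,
$$
\frac{Z_{G^\star}(b)}{Z_G(b)}\cdot\frac{\int\phi_N^B(x,0)\,dx}{Z_{G^\star}(N)}. \tag{17}
$$

*Step 2: the prior constants.* Lemma 3 gives $Z_G(b)\ge\{2/(\Lambda b)\}^{|A|}\phi_b(0,0)$.

By (8), $\mathsf E_b|K_e|\le C(m_e+1)$. Hence $\mathsf P_b(\|K_D\|_1\le R)\ge1/2$ for $R=C\sum_{e\in D}(m_e+1)$. The $\ell_1$ ball of radius $R$ in $\mathbb R^D$ has volume $(2R)^{|D|}/|D|!\le e^{2R}$. So Lemma 3 also gives $Z_{G^\star}(b)\le2e^{(\Lambda b+2)R}\phi_b(0,0)$. Therefore
$$
\frac{Z_{G^\star}(b)}{Z_G(b)}\le2\exp\Big\{C|A|+C\sum_{e\in D}(m_e+1)\Big\}. \tag{18}
$$

*Step 3: the posterior constants.* We use the Prékopa–Leindler inequality (Prékopa, 1973). It states that nonnegative measurable functions with $f((u+v)/2)^2\ge f_0(u)f_1(v)$ for all $u,v$ satisfy $(\int f)^2\ge\int f_0\int f_1$. We also use its consequence that marginals of log-concave functions are log-concave.

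Put $\Phi(x)=\int\phi_N(x,y)\,dy$. This function is log-concave, and $\Phi(0)=Z_{G^\star}(N)$. For $N>2$, the function $e^{Nh/2}$ is continuously differentiable on all symmetric matrices, and its gradient decays exponentially. We may therefore differentiate under the integral. Lemma 2 gives
$$
\nabla\log\Phi(0)=N(\mathsf E_NK^{-1}-S)_A=N(\widehat\Omega^{-1}-S)_A .
$$
By Lemma 1(b) and log-concavity,
$$
\Phi(x)\le\Phi(0)\,e^{CN\rho\|x\|_1}. \tag{19}
$$

By Lemma 1(c), (8) and Markov's inequality, $K_D$ lies with $\mathsf P_N$-probability at least $3/4$ in
$$
Y=\Big\{y:\|y-\Omega_D^\star\|_2^2\le C\sum_{e\in D}(\rho^2+m_e^2/n^2)\Big\}.
$$
Thus $\int_Y\phi_N^B(0,y)\,dy\ge\Phi(0)/2$. Integrating the inequality of Lemma 3 gives $\phi_N(0,y)\le(\Lambda N/2)^{|D|}\Phi(0)$ for all $y$. Together these imply
$$
\int_Y\phi_N^B(0,y)^{1/2}\,dy\ge\tfrac12\Phi(0)^{1/2}(\Lambda N/2)^{-|D|/2}. \tag{20}
$$
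Every $y\in Y$ satisfies $\|y\|_2^2\ge U$, where
$$
U=\sum_{e\in D}\big\{\tfrac12\omega_e^{\star2}-C(\rho^2+m_e^2/n^2)\big\}.
$$

Take one point of $B$ in the slice $(x,0)$ and another in the slice $(0,y)$. Their midpoint lies in the slice $(x/2,y/2)$, and their squared distance is at least $\|x\|_2^2+\|y\|_2^2$. Strong concavity and the Prékopa–Leindler inequality give
$$
\phi_N(x/2,y/2)\ge e^{cN(\|x\|_2^2+\|y\|_2^2)}\{\phi_N^B(x,0)\,\phi_N^B(0,y)\}^{1/2}.
$$
Integrate over $y\in Y$. The left side integrates to at most $2^{|D|}\Phi(x/2)$. Squaring, and using (19) and (20), we obtain
$$
\phi_N^B(x,0)\le4(2\Lambda N)^{|D|}\,\Phi(0)\exp\{CN\rho\|x\|_1-cN\|x\|_2^2-cNU\}.
$$
Integration over each coordinate of $x$ contributes at most $CN^{-1/2}e^{CN\rho^2}\le p^C$. Therefore
$$
\frac{\int\phi_N^B(x,0)\,dx}{Z_{G^\star}(N)}\le4\,p^{C(|A|+|D|)}\exp\Big\{\sum_{e\in D}\big(Cm_e^2/n-cn\omega_e^{\star2}\big)\Big\}. \tag{21}
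$$

*Step 4: summation.* Combine (18) and (21), using $m_e^2/n\le m_e$ and $|A|+|D|\ge1$. The product of (17) and the prior odds $p^{a(|D|-|A|)}$ is at most
$$
p^{(C-a)|A|}\prod_{e\in D}w_e .
$$
This bound also covers $G=G^\star$. Summing over $A$ gives a factor of at most $(1+p^{C-a})^{p^2}$, which is $1+o(1)$ for $a\ge C+3$. This proves the claim for $\pi^n$.

*Step 5: the Laplace approximation.* Since $\widetilde M(G)\le e^{\alpha nh(\widehat\Omega_G)/2}$, Step 1 disposes of the graphs with $|A|>2d$ or $\widehat\Omega_G\notin B$. For the others, let $x=(\widehat\Omega_G)_A$. The gradient $\widehat\Omega^{-1}-S$ of $h$ at $\widehat\Omega$ vanishes on the diagonal and on $G^\star$. Strong concavity and Lemma 1(b) give
$$
h(\widehat\Omega_G)-h(\widehat\Omega)\le C\rho\|x\|_1-c\|x\|_2^2-c\sum_{e\in D}\widehat\Omega_e^2\le C\rho^2|A|-c\sum_{e\in D}\widehat\Omega_e^2 .
$$
Apply Lemma 1(c), note that $(b/N)^{(|A|-|D|)/2}\le p^{C|D|}$, and sum as in Step 4. ∎

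Finally, we justify the first remark of Section 3.5. Suppose that $|A|\le2d$ and that $\mathcal P_G$ meets $B$. Then $h(\widehat\Omega_G)\ge h(\Omega^\star)-C$. By (6), first $r$ and then $\sum_i\{u_i-\log(1+u_i)\}$ are bounded at $K=\widehat\Omega_G$. The eigenvalues of $\widehat\Omega_G$ are therefore bounded away from zero and infinity, and the restriction to $[\xi_n^{-1},\xi_n]$ is inactive. This covers both graphs in Theorem 1. Every other graph is removed in Step 1, by an upper bound that holds for any prior on $\mathcal P_G$.
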